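# A SHORT PROOF OF THE MINIMAX RATE FOR REGRESSION ON A POISSON COPROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadre, Klutchnikoff and Massiot [*ESAIM: PS* **21** (2017) 138–158] estimate a regression function made of $\delta$ Poisson chaos, with unknown intensity, and state that the risk is of order $n^{-2/(2+d\delta)}$ up to a logarithm. We give a short proof of this upper bound. A single random envelope controls the plug-in error, the variance and the truncation error, and the only result quoted is Itô's isometry. The printed statement omits a boundary term and is false without it. We identify this term and remove it, on every compact domain, by correcting the kernel near the boundary. We also prove the matching lower bound, whose moment assumption must be relaxed when $\delta\ge2$.

## 1. INTRODUCTION

### 1.1. Regression and chaos expansions

When the covariate is a random process, its chaos expansion reduces the regression function to a sequence of functions of finitely many variables. Cadre and Truquet [4] used this to build kernel estimates for a Poisson covariate. Cadre, Klutchnikoff and Massiot [3] then obtained polynomial rates for finite expansions. Bertin and Klutchnikoff [1] treated a Brownian covariate, with boundary kernels and no logarithmic loss for known smoothness. In their setting the law of the covariate is known and hypercontractivity is available.

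The main theorem of [3] is its risk bound, Theorem 3.1, and we know of no proof other than the original one. The difficulty is that the estimated intensity enters the estimator in three places: a denominator and two compensated product measures. In [3] these are replaced by the true intensity one at a time. This requires nested applications of Lemma 4.2 of [4], on integrals with a wrong compensator, and bounds on the resulting combinatorial sums. The variance and the truncation are then treated by separate pointwise computations.

Our proof avoids these steps. For a configuration $s$, the signed measure $s-\varphi\cdot\lambda$ has density $1$ or $-\varphi$ with respect to $s+\lambda$, a positive measure that does not depend on $\varphi$. Each summand of the estimator is therefore Lipschitz in the parameter, path by path, and the same random variable bounds both its size and its Lipschitz constant. Only the second moment of that variable has to be estimated.

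Lipschitz envelopes are a standard device of parametric statistics (see van der Vaart [9], Ex. 19.7). A related pathwise bound appears in Lemma 7.1 of [3], where it is used only for selecting $\delta$.

### 1.2. The minimax problem

Let $\mathbb X\subset\mathbb R^d$ be compact, let $\lambda$ be the Lebesgue measure on $\mathbb X$, and assume $\lambda(\mathbb X)>0$. Let $X$ be a Poisson point process on $\mathbb X$, viewed as a finite counting measure, and let $Y$ be a real random variable. We write $\mathbb P$ for the law of $(X,Y)$ and $r(X)=\mathbb E(Y\mid X)$. An estimator $\tilde r$ is built from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, and its risk is
$$R_n(\tilde r,r)=\mathbb E\big(\tilde r(X)-r(X)\big)^2,$$
where $X$ is independent of the sample. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\mathbb L^2$-norm with respect to a power of $\lambda$, and $\|U\|_2=(\mathbb EU^2)^{1/2}$ for a random variable $U$.

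### 1.3. Multiple Poisson integrals

Let $\mu$ be the mean measure of $X$, which will be finite and atomless. Let $\Delta_k$ be the set of points of $\mathbb X^k$ with pairwise distinct components. For $g\in\mathbb L^2(\mu^{\otimes k})$, put
$$I_k(g)=\int_{\Delta_k}g\,\mathrm d(X-\mu)^{\otimes k},$$
and let $I_0(c)=c$. Itô's isometry (see Last and Penrose [6], Sect. 3) states that for $k,l\ge0$,
$$\mathbb E\,I_k(g)I_l(g')=\mathbf 1_{\{k=l\}}\,k!\int\overline g\,\overline{g'}\,\mathrm d\mu^{\otimes k},\tag{1.1}$$
where the bar denotes symmetrization. In particular, $\mathbb EI_k(g)^2\le k!\int g^2\,\mathrm d\mu^{\otimes k}$.

### 1.4. Organization of the paper

Section 2 recalls the model. Section 3 states the results and explains the two corrections that the statements of [3] require. Section 4 contains the whole proof of the main theorem. The lower bound is proved in Section 5, and two complements in Section 6. We do not consider the adaptive procedure of [3] for unknown $\delta$.

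## 2. MODEL

Let $\Theta\subset\mathbb R^p$, and let $\{\varphi_t\}_{t\in\Theta}$ be a family of functions on $\mathbb X$ that includes the constant $1/\lambda(\mathbb X)$. For all $x,y\in\mathbb X$ and $t,t'\in\Theta$, we assume
$$0<\underline\varphi\le\varphi_t(x)\le\overline\varphi,\qquad|\varphi_t(x)-\varphi_{t'}(x)|\le\overline\varphi\,|t-t'|,\qquad|\varphi_t(x)-\varphi_t(y)|\le\gamma_1|x-y|.\tag{2.1}$$
The mean measure of $X$ is $\mu=\varphi_\theta\cdot\lambda$ for an unknown $\theta\in\Theta$. We are given estimators $\tilde\theta_l$ with values in $\Theta$, based on $l$ observations, such that, whatever the true value $\theta$,
$$\mathbb E|\tilde\theta_l-\theta|^2\le\frac\kappa{l+1}.\tag{2.2}$$
The regression function is
$$r(X)=\mathbb EY+\sum_{k=1}^\delta\frac1{k!}I_k(f_k),\tag{2.3}$$
where each $f_k$ is symmetric on $\mathbb X^k$ and satisfies
$$|f_k(x)|\le\bar f,\qquad|f_k(x)-f_k(y)|\le\gamma_2|x-y|.\tag{2.4}$$
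Finally, for some $\alpha\in(0,1]$,
$$\mathbb E\,Y^2\mathrm e^{u|Y|^\alpha}\le M.\tag{2.5}$$
All these constants are positive and fixed, and $\mathcal P_\alpha$ denotes the resulting class of laws. The class studied in [3] is $\mathcal P=\mathcal P_1$. Allowing $\alpha<1$ costs nothing in the proofs, and Proposition 3.4 shows why it is needed.

## 3. MINIMAX PROPERTIES

### 3.1. Chaos estimator

A family of Borel functions $K_h:\mathbb X^2\to\mathbb R_+$, $0<h\le1$, is an *admissible kernel* if, for some constant $A$,
$$K_h(x,y)=0\ \text{ when }|x-y|>Ah,\qquad w_h(x):=\int_{\mathbb X}K_h(x,y)\,\mathrm dy\le1,\qquad\|K_h\|^2\le Ah^{-d}.\tag{3.1}$$
It has *unit mass* if $w_h=1$ almost everywhere.

The kernel of [3] is $K^0_h(x,y)=h^{-d}W((x-y)/h)$, where $W$ is a bounded density on $\mathbb X$, extended by zero. It is admissible, but its mass $w_h^0$ can fall below $1$ near the boundary. To restore the missing mass, let $v_h(x)=\lambda\{y\in\mathbb X:|x-y|\le h\}$ and set
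$$K^1_h(x,y)=K^0_h(x,y)+\big(1-w^0_h(x)\big)\frac{\mathbf 1_{\{|x-y|\le h\}}}{v_h(x)},\tag{3.2}$$
the last term being zero if $v_h(x)=0$. The two kernels agree at every $x$ with $w_h^0(x)=1$.

The kernel $K^1$ is admissible and has unit mass, by a classical covering argument (see Györfi *et al.* [5], Chap. 5). Split $\mathbb X$ into $O(h^{-d})$ Borel sets of diameter at most $h$. On each such set $B$ we have $v_h\ge\lambda(B)$, so $\int\mathrm d\lambda/v_h=O(h^{-d})$. Hence $v_h>0$ almost everywhere, and the added term has squared norm $O(h^{-d})$.

For $x,y\in\mathbb X^k$, write $K_h^{\otimes k}(x,y)=\prod_jK_h(x_j,y_j)$, and similarly $g^{\otimes k}(x)=\prod_jg(x_j)$. Let $\hat\theta_i$ be the estimator $\tilde\theta_{n-1}$ computed without the $i$th observation. Given a truncation level $T_n$ and bandwidths $h_k$, define as in [3]
$$\hat I_k=\frac1n\sum_{i=1}^nY_i\mathbf 1_{\{|Y_i|\le T_n\}}\int_{\Delta_k^2}\frac{K_{h_k}^{\otimes k}(x,y)}{\varphi_{\hat\theta_i}^{\otimes k}(x)}\,(X_i-\varphi_{\hat\theta_i}\cdot\lambda)^{\otimes k}(\mathrm dy)\,(X-\varphi_{\hat\theta_i}\cdot\lambda)^{\otimes k}(\mathrm dx),$$
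$$\hat r_\delta(X)=\overline Y_n+\sum_{k=1}^\delta\frac1{k!}\hat I_k,$$
where $\overline Y_n$ is the sample mean. To cover kernels with and without unit mass, we also put
$$r_w(X)=\mathbb EY+\sum_{k=1}^\delta\frac1{k!}I_k\big(w_{h_k}^{\otimes k}f_k\big).$$
For a kernel with unit mass, $r_w=r$.

### 3.2. Results

**Theorem 3.1.** *Let $\varepsilon>0$, $T_n=(\ln n)^{(1+\varepsilon)/\alpha}$ and $h_k=(T_n^2/n)^{1/(2+dk)}$. For every admissible kernel,*
$$\limsup_{n\to\infty}\Big(\frac n{T_n^2}\Big)^{2/(2+d\delta)}\sup_{\mathbb P\in\mathcal P_\alpha}R_n(\hat r_\delta,r_w)<\infty.\tag{3.3}$$
*In particular, for $\alpha=1$ and every admissible kernel with unit mass, such as (3.2),*
$$\limsup_{n\to\infty}\Big(\frac n{(\ln n)^{2+2\varepsilon}}\Big)^{2/(2+d\delta)}\sup_{\mathbb P\in\mathcal P}R_n(\hat r_\delta,r)<\infty.\tag{3.4}$$

**Remark 3.2** (On the boundary term). The bound (3.4) is Theorem 3.1 of [3], with the same class, tuning and rate. It is stated there for $K^0$, but the change of variables in Lemma 5.1 of [3] tacitly assumes unit mass. By (3.3) and the triangle inequality, (3.4) holds for $K^0$ if and only if $\sup_{\mathcal P}\|r_w(X)-r(X)\|_2^2=O(h_\delta^2)$.

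This can fail. Take $d=\delta=1$, $\mathbb X=[0,1]$, $W=\mathbf 1_{[0,1]}$ and a known unit intensity. Let $Y=a(X(\mathbb X)-1)$, with $a>0$ small enough for the law to lie in $\mathcal P$. Then $f_1=a$ and $w^0_h(x)=\min(x/h,1)$, so
$$\|r_w(X)-r(X)\|_2^2=a^2h_1/3.$$
By (3.3), $R_n(\hat r_1,r)\sim a^2h_1/3$, whereas (3.4) would give $O(h_1^2)$. A correction such as (3.2) is therefore necessary.

The next result shows that the exponent cannot be improved.

**Theorem 3.3.** *If $\alpha\le1/\delta$, then*
$$\liminf_{n\to\infty}n^{2/(2+d\delta)}\inf_{\tilde r}\sup_{\mathbb P\in\mathcal P_\alpha}R_n(\tilde r,r)>0,$$
*where $\tilde r$ ranges over all estimators.*

For $\delta=1$ this contains Theorem 3.3 of [3]. For $\delta\ge2$ that theorem is also stated with $\alpha=1$, but the model then degenerates.

**Proposition 3.4.** *If $\mathbb P\in\mathcal P_1$, then $f_k=0$ almost everywhere for $2\le k\le\delta$.*

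Thus Theorem 3.1 with $\delta=1$ applies to all of $\mathcal P_1$, and the lower bound printed in [3] is false for $\delta\ge2$. The underlying phenomenon, that Poisson polynomials of degree at least two have heavy tails, is known (see Bonnet and Gusakova [2]). Our proof of Theorem 3.1 does not use this degeneracy.

On regular domains, the same proof also removes the logarithm.

**Proposition 3.5.** *Suppose that the kernel is admissible, has unit mass and satisfies $K_h\le Ah^{-d}$. With $T_n=\infty$ and $h_k=n^{-1/(2+dk)}$,*
$$\sup_{\mathbb P\in\mathcal P_\alpha}R_n(\hat r_\delta,r)=O\big(n^{-2/(2+d\delta)}\big).$$

**Remark 3.6.** The kernel (3.2) qualifies when $v_h\ge ch^d$ for some $c>0$, for instance when $\mathbb X$ is convex. On such domains the minimax rate over $\mathcal P_\alpha$, $\alpha\le1/\delta$, is exactly $n^{-2/(2+d\delta)}$.

## 4. PROOF OF THEOREM 3.1

From now on, $C$ and $c$ are positive constants that may vary from line to line. They depend only on $\mathbb X$, $A$ and the constants of Section 2. We take $n$ so large that $1\le T_n^2\le n$ and $\mathrm e^{-uT_n^\alpha}\le1/n$. We fix $k\le\delta$ and write $h=h_k$, $K=K_h$ and $w=w_h$.

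### 4.1. Technical results

The first lemma is the usual chaos decomposition of a Poisson $U$-statistic (compare Reitzner and Schulte [7]).

**Lemma 4.1.** *For every Borel function $g:\mathbb X^k\to[0,\infty]$,*
$$\mathbb E\Big(\int_{\Delta_k}g\,\mathrm d(X+\lambda)^{\otimes k}\Big)^2\le C\|g\|^2.$$

*Proof.* By monotone convergence we may assume that $g$ is bounded. Write $X+\lambda=(X-\mu)+(\mu+\lambda)$ and expand the product. Since $\mu+\lambda$ is atomless, each of the $2^k$ terms equals $I_j(g')$ for some $0\le j\le k$, where $g'$ is obtained by integrating $k-j$ variables of $g$ against $\mu+\lambda$. The Cauchy–Schwarz inequality gives $\|g'\|\le C\|g\|$, and (1.1) gives $\|I_j(g')\|_2\le C\|g'\|$. $\square$

For $t\in\Theta$, we define the $i$th summand and its envelope by
$$H_i(t)=\int_{\Delta_k^2}\frac{K^{\otimes k}(x,y)}{\varphi_t^{\otimes k}(x)}\,(X_i-\varphi_t\cdot\lambda)^{\otimes k}(\mathrm dy)\,(X-\varphi_t\cdot\lambda)^{\otimes k}(\mathrm dx),$$
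$$G_i=\int_{\Delta_k^2}K^{\otimes k}(x,y)\,(X_i+\lambda)^{\otimes k}(\mathrm dy)\,(X+\lambda)^{\otimes k}(\mathrm dx).$$

**Lemma 4.2.** *We have $\mathbb EG_i^2\le Ch^{-dk}$. Moreover, almost surely, for all $t\in\Theta$,*
$$|H_i(t)|\le CG_i\qquad\text{and}\qquad|H_i(t)-H_i(\theta)|\le C|t-\theta|\,G_i.$$

*Proof.* Apply Lemma 4.1 first to $X$, conditionally on $X_i$, and then to $X_i$:
$$\mathbb EG_i^2\le C\int_{\mathbb X^k}\mathbb E\Big(\int_{\Delta_k}K^{\otimes k}(x,y)\,(X_i+\lambda)^{\otimes k}(\mathrm dy)\Big)^2\mathrm dx\le C\|K\|^{2k}\le Ch^{-dk}.$$

For a finite counting measure $s$, the density of $s-\varphi_t\cdot\lambda$ with respect to $s+\lambda$ is $1$ at the atoms of $s$ and $-\varphi_t$ elsewhere. Hence $H_i(t)$ is the integral defining $G_i$, with the integrand multiplied by $3k$ factors of the form
$$1,\qquad-\varphi_t(z)\qquad\text{or}\qquad1/\varphi_t(z).$$
Here $z$ is a component of $x$ or $y$, and the form of each factor does not depend on $t$. By (2.1), every factor is bounded and Lipschitz in $t$, with uniform constants. The same then holds for their product, and integrating gives both inequalities. $\square$

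### 4.2. Proof of Theorem 3.1

Put $Y_i'=Y_i\mathbf 1_{\{|Y_i|\le T_n\}}$ and $U=\mathbb E[Y_1H_1(\theta)\mid X]$. Then
$$\begin{aligned}\hat I_k-U={}&\frac1n\sum_{i=1}^nY_i'\big(H_i(\hat\theta_i)-H_i(\theta)\big)+\frac1n\sum_{i=1}^n\Big(Y_i'H_i(\theta)-\mathbb E[Y_i'H_i(\theta)\mid X]\Big)\\&-\mathbb E\big[(Y_1-Y_1')H_1(\theta)\mid X\big].\end{aligned}$$
Lemma 4.2 bounds the $\mathbb L^2$-norm of each of the three terms.

- The estimator $\hat\theta_i$ is independent of $(X,X_i,Y_i)$, hence of $Y_i'G_i$. By the triangle inequality and (2.2), the first term has norm at most $Cn^{-1/2}\|Y_1'G_1\|_2$.
- Given $X$, the second term is an average of independent centered variables. Its norm is also at most $Cn^{-1/2}\|Y_1'G_1\|_2$.
- Since $Y_1$ is independent of $X$, the conditional Cauchy–Schwarz inequality bounds the norm of the third term by $C\|Y_1-Y_1'\|_2\|G_1\|_2$.

Therefore
$$\|\hat I_k-U\|_2\le Cn^{-1/2}\|Y_1'G_1\|_2+C\|Y_1-Y_1'\|_2\|G_1\|_2.\tag{4.1}$$
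We have $|Y_1'|\le T_n$, and (2.5) gives $\|Y_1-Y_1'\|_2^2\le M\mathrm e^{-uT_n^\alpha}\le M/n$. By Lemma 4.2 and the choice of $h$,
$$\|\hat I_k-U\|_2\le\frac{CT_n}{\sqrt{nh^{dk}}}=Ch.\tag{4.2}$$

It remains to compute $U$. Let $F=f_k\varphi_\theta^{\otimes k}$. Since $\mathbb E|Y_1|G_1<\infty$, Fubini's theorem gives $U=I_k(b)$, where, by (2.3), (1.1) and the symmetry of $f_k$, for almost every $x$,
$$b(x)=\frac{\mathbb E\big[Y\,I_k\big(K^{\otimes k}(x,\cdot)\big)\big]}{\varphi_\theta^{\otimes k}(x)}=\frac1{\varphi_\theta^{\otimes k}(x)}\int_{\mathbb X^k}K^{\otimes k}(x,y)F(y)\,\mathrm dy.$$
The function $F$ is $C$-Lipschitz by (2.1) and (2.4). Hence (3.1) yields
$$\big|b(x)-w^{\otimes k}(x)f_k(x)\big|\le C\int_{\mathbb X^k}K^{\otimes k}(x,y)\,|F(y)-F(x)|\,\mathrm dy\le Ch,$$
and by (1.1),
$$\|U-I_k(w^{\otimes k}f_k)\|_2\le Ch.\tag{4.3}$$

Summing (4.2) and (4.3) over $k$, and using $n^{-1/2}\le h_k\le h_\delta$, we obtain
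$$\|\hat r_\delta(X)-r_w(X)\|_2\le\sqrt{M/n}+C\sum_{k=1}^\delta h_k\le Ch_\delta,$$
uniformly over $\mathcal P_\alpha$. This is (3.3), and (3.4) is a special case. $\square$

## 5. PROOF OF THEOREM 3.3

We follow Assouad's hypercube method (see Tsybakov [8], Chap. 2), with full details. Throughout, $\mu=\lambda/\lambda(\mathbb X)$, $h=n^{-1/(2+d\delta)}$ and $n$ is large.

### 5.1. Technical results

Let $Q_1,\dots,Q_m$ be the open cubes of the grid $h\mathbb Z^d$ that meet $\mathbb X$. For $z\in\mathbb R^d$, let $\psi(z)=h^{-1}\min_{l\le d}\operatorname{dist}(z_l,h\mathbb Z)$. This function is $h^{-1}$-Lipschitz, takes values in $[0,1]$ and vanishes on the faces of the cubes. Put $\psi_j=\psi\mathbf 1_{Q_j}$ and $\sigma_j^2=\int\psi_j^2\,\mathrm d\mu$.

Since $\mathbb X$ is bounded, $\mu(\psi\le\eta)\le C\eta$ for all $\eta>0$. Choosing a small fixed $\eta$, we get
$$\sum_j\sigma_j^2=\int\psi^2\,\mathrm d\mu\ge c,\qquad\text{while}\qquad\max_j\sigma_j^2\le Ch^d.$$

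For each subset $J$ of $\{1,\dots,m\}$ with $\delta$ elements, set $e_J=h\prod_{j\in J}I_1(\psi_j)$. The variables $I_1(\psi_j)$ are independent and centered, with variances $\sigma_j^2$. The $e_J$ are therefore orthogonal, and
$$\|e_J\|_2^2\le Ch^{2+d\delta}=\frac Cn,\qquad\sum_J\|e_J\|_2^2\ge\frac{h^2}{\delta!}\Big(\sum_j\sigma_j^2-\delta\max_j\sigma_j^2\Big)^\delta\ge ch^2.\tag{5.1}$$

Given signs $\omega=(\omega_J)$ and $a\in(0,1]$, let $\mathbb P_\omega$ be the law of $(X,Y)$ when
$$Y=r_\omega(X)+a\xi,\qquad r_\omega(X)=a\sum_J\omega_Je_J,$$
where $\xi$ is standard normal and independent of $X$.

**Lemma 5.1.** *There is $a>0$, independent of $n$ and $\omega$, such that $\mathbb P_\omega\in\mathcal P_\alpha$.*

*Proof.* As the cubes are disjoint, $r_\omega(X)=I_\delta(f_\omega)/\delta!$, where
$$f_\omega(x)=ah\sum_{j_1,\dots,j_\delta\text{ distinct}}\omega_{\{j_1,\dots,j_\delta\}}\,\psi_{j_1}(x_1)\cdots\psi_{j_\delta}(x_\delta).$$
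This function is symmetric. It is bounded by $a$, because at most one term is nonzero at any point. It is $a\delta$-Lipschitz on each closed cube of the product grid, and hence on $\mathbb R^{d\delta}$. So (2.4) holds for small $a$.

Moreover, $|Y|\le aZ$ with $Z=(X(\mathbb X)+1)^\delta+|\xi|$. Since $\alpha\delta\le1$, the constant $\mathbb EZ^2\mathrm e^{uZ^\alpha}$ is finite. Thus (2.5) holds as soon as $a^2\,\mathbb EZ^2\mathrm e^{uZ^\alpha}\le M$. $\square$

### 5.2. Proof of Theorem 3.3

Fix such an $a$, and discard the sets $J$ for which $\|e_J\|_2=0$. Given an estimator $\tilde r$, let $a\sum_J\tilde\omega_Je_J$ be its orthogonal projection onto the span of the $e_J$. By Bessel's inequality,
$$R_n(\tilde r,r_\omega)\ge a^2\sum_J\|e_J\|_2^2\;\mathbb E_\omega(\tilde\omega_J-\omega_J)^2.\tag{5.2}$$

Suppose that $\omega$ and $\omega'$ differ only at $J$. Let $p$ and $p'$ be the densities of the corresponding sample laws with respect to a common measure. The Hellinger affinity of two normal laws with variance $a^2$ and means $2ae$ apart is $\mathrm e^{-e^2/2}$. Hence Jensen's inequality and (5.1) give
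$$\int\sqrt{pp'}=\big(\mathbb E\,\mathrm e^{-e_J^2/2}\big)^n\ge\mathrm e^{-n\|e_J\|_2^2/2}\ge c.$$
Using $(t-1)^2+(t+1)^2\ge2$ and then the Cauchy–Schwarz inequality,
$$\mathbb E_\omega(\tilde\omega_J-\omega_J)^2+\mathbb E_{\omega'}(\tilde\omega_J-\omega'_J)^2\ge2\int\min(p,p')\ge\Big(\int\sqrt{pp'}\Big)^2\ge c.$$
Averaging (5.2) over $\omega$ and using (5.1), we find $\max_\omega R_n(\tilde r,r_\omega)\ge ch^2$. Lemma 5.1 completes the proof. $\square$

## 6. PROOFS OF THE PROPOSITIONS

### 6.1. Proof of Proposition 3.4

Regard $r$ as the fixed function of the configuration given by (2.3). Let $q\ge0$ be a bounded Borel function. For $t\ge0$, let $\mathbb E_t$ denote expectation when $X$ is Poisson with mean measure $\mu_t=(1+tq)\cdot\mu$. With respect to the original law of $X$, this law has density
$$L_t=\mathrm e^{-t\int q\,\mathrm d\mu}\prod_{x\in X}\big(1+tq(x)\big).$$
Thus $\mathbb E_t\ln L_t\le\int\ln(1+tq)\,\mathrm d\mu_t=O(t\ln t)$ as $t\to\infty$. Two applications of Jensen's inequality, and (2.5) with $\alpha=1$, give
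$$\mathbb E_t\big[u|r(X)|-\ln L_t\big]\le\ln\mathbb E\,\mathrm e^{u|r(X)|}\le\ln\mathbb E\,\mathrm e^{u|Y|}<\infty.$$
Hence $\mathbb E_tr(X)=O(t\ln t)$.

On the other hand, expand (2.3) using $X-\mu=(X-\mu_t)+tq\cdot\mu$. Multiple integrals against $X-\mu_t$ are centered under $\mathbb E_t$, so
$$\mathbb E_tr(X)=\mathbb EY+\sum_{k=1}^\delta\frac{t^k}{k!}\int f_k\,q^{\otimes k}\,\mathrm d\mu^{\otimes k}.$$
The coefficients with $k\ge2$ must therefore vanish, for every $q$. Take $q=\sum_{l\le k}c_l\mathbf 1_{B_l}$, with $c_l\ge0$ and Borel sets $B_l$, and extract the coefficient of $c_1\cdots c_k$. By symmetry, $f_k$ has integral zero on every rectangle $B_1\times\dots\times B_k$. Hence $f_k=0$ almost everywhere. $\square$

### 6.2. Proof of Proposition 3.5

We use the notation of Section 4. The assumptions on the kernel give $\|K(\cdot,y)\|^2\le Ch^{-d}$ for every $y$. Lemma 4.1 applied to $X$, followed by Minkowski's integral inequality, yields
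$$\mathbb E[G_1^2\mid X_1,Y_1]\le Ch^{-dk}\big(X_1(\mathbb X)+\lambda(\mathbb X)\big)^{2k}.$$
Now $\mathbb EY^4\le C$ by (2.5), and $X_1(\mathbb X)$ is a Poisson variable with bounded mean. The Cauchy–Schwarz inequality thus gives $\|Y_1G_1\|_2^2\le Ch^{-dk}$.

The derivations of (4.1) and (4.3) did not use the values of $T_n$ and $h$. Here $Y_1'=Y_1$, so (4.1) becomes
$$\|\hat I_k-U\|_2\le C(nh^{dk})^{-1/2}=Ch.$$
Adding (4.3) and summing over $k$ proves the claim. $\square$
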